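\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\Uad}{U_{\mathrm{ad}}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\bt}{\boldsymbol{\tau}}
\newcommand{\br}{\boldsymbol{\rho}}
\newcommand{\dx}{\,d\boldsymbol{x}}
\newcommand{\eps}{\varepsilon}
\newcommand{\numin}{\underline{\nu}}

\title[Functional estimates for arbitrarily small control cost]{Functional a posteriori estimates for elliptic optimal control problems with bounded controls and arbitrarily small control cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We derive guaranteed and fully computable two-sided bounds for the optimal cost of a distributed elliptic control problem with bounded box constraints, together with majorants for the errors in the state, the adjoint state and the control. Wolfmayr's functional lower bound contains the reciprocal of the cost parameter $\lambda$. The new bounds hold for every $\lambda\ge0$ and need no assumption on the exact solution. They contain a free vector field and a free scalar weight. If these satisfy a transversality inequality with the exact adjoint state, and the residual norms are estimated up to a fixed factor, then the distance between the bounds is equivalent to the squared energy error, uniformly in $\lambda$. For a locally H\"older continuous coefficient and a nondegenerate bang-bang limit, one choice serves for all $\lambda\ge 0$. Without transversality, we obtain uniform bounds of order two in the residuals, up to a logarithm, for planar problems under the usual measure condition, and of order $4/3$ in general. The exponent $4/3$ is optimal for corrections of the Lagrangian value by powers of the residual norms.
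\end{abstract}

\maketitle

\section{Introduction}

In optimal control problems governed by partial differential equations, the control is often restricted by box constraints, and its cost is weighted by a parameter $\lambda$ that is small or zero. The optimal control is then frequently close to bang-bang. A posteriori estimates are useful in this regime only if they do not deteriorate as $\lambda\to0$.

Functional a posteriori estimates, see Repin \cite{Repin}, apply to arbitrary conforming approximations and contain no unknown constants. Gaevskaya, Hoppe and Repin \cite{GHR} derived such upper bounds (majorants) for cost functionals, and Mali \cite{Mali} studied two-sided bounds. Our starting point is the work of Wolfmayr \cite{Wolf}, who obtained a fully computable lower bound (minorant) for the optimal cost under box constraints and estimated the error by the difference of majorant and minorant. These bounds are attained at the exact solution. However, the majorant is only of first order in the residuals, and the minorant contains the factor $1/\lambda$.

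Other approaches face a similar difficulty. The second order cost bounds in \cite{GK} and the fully computable estimator in \cite{AOR} require $\lambda>0$. Gaspoz, Kreuzer, Veeser and Wollner \cite{GKVW} reduced the ratio of the upper and lower residual bounds of \cite{KRS} to $O(\lambda^{-1/2})$, in a $\lambda$-dependent error measure. They also showed that it stays bounded on meshes that are fine relative to $\lambda$. Reliability estimates that are robust in $\lambda$ are due to D.~Wachsmuth \cite{Wrob}, and Fuica \cite{Fuica} proved reliability and efficiency for $\lambda=0$ on convex polytopes. These last results rest on a structural assumption on the unknown adjoint state, cf.\ \cite{DH}. Its constant enters the upper bounds, which are therefore not fully computable.

In this work, we replace the structural assumption by a quantity that can be computed from the approximate adjoint state. Let $\Lg$ be the value of the Lagrange functional at the approximation, let $\eps_1,\eps_2$ bound the residuals of the state and adjoint equations, and let $\Lambda$ be a lower bound for the first eigenvalue. For bounded controls, we replace the minorant
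\[
\Lg-\eps_2\Big(\eps_1+\frac{\eps_2}{\lambda\Lambda}\Big)\quad\text{of \cite{Wolf}}
\qquad\text{by}\qquad \Lg-\eps_2(\eps_1+\theta+M\eps_2).
\]
The numbers $M$ and $\theta$ are given explicitly in terms of a vector field $\X$ and a weight $K$, which are free variables like the fluxes. The results are the following.
\begin{enumerate}
\item The new minorant and the resulting error majorants are guaranteed for all $\lambda\ge0$ and all admissible $(\X,K)$ (Theorems \ref{th:main} and \ref{th:err}). For $\lambda>0$, a trivial choice of $(\X,K)$ is already at least as good as the minorant of \cite{Wolf}.
\item Suppose that $(\X,K)$ satisfies the transversality inequality \eqref{T}, and that $\eps_1,\eps_2$ are accurate up to a fixed factor. Then the width of the cost enclosure is equivalent to the squared energy error, with constants independent of $\lambda$ (Theorem \ref{th:eff}). Under the nondegeneracy assumptions of Proposition \ref{pr:pair}, a single pair satisfies \eqref{T} for all $\lambda\ge0$.
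\item Two further minorants need no pair $(\X,K)$. With $\eps=\eps_1+\eps_2$, they give the uniform widths $O(\eps^2|\log\eps|)$ in the plane under a measure condition, and $O(\eps^{4/3})$ without any structural assumption (Theorems \ref{th:log} and \ref{th:43}). In general, $\Lg$ can exceed the optimal cost by a multiple of $\eps^{4/3}$.
\end{enumerate}

Several ideas come from earlier work. Correcting the cost by the Lagrange functional, so that only products of residuals remain, is the basis of \cite{BKR,GK}. The second derivative of the $L^1$-norm at a function with a regular zero set is a surface integral over that set. This fact underlies the sensitivity and second order theory in \cite{CM,CW,WWsign}. Our key Lemma \ref{le:key} is a non-asymptotic and computable counterpart of it, valid for every function in $H^1_0$ and every $\lambda\ge 0$. Its proof adapts the classical proof of trace inequalities by a transversal vector field.

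Section \ref{s2} states the problem and the known bounds. The new cost bounds are derived in Section \ref{s3}, and the error estimates and their efficiency in Section \ref{s4}. Section \ref{s5} treats problems without transversality. Section \ref{s6} applies the results to finite elements, Section \ref{s7} gives an example with explicit constants, and Section \ref{s8} concludes.

\section{The Elliptic Optimal Control Problem}\label{s2}

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded Lipschitz domain, and let $d_\Gamma$ be the distance to its boundary. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. For a measurable coefficient with $0<\numin\le\nu\le\overline\nu$, we equip $V=H^1_0(\Omega)$ with
\[
a(z,k)=\int_\Omega\nu\nabla z\cdot\nabla k\dx,\qquad \|k\|_a=a(k,k)^{1/2},
\]
and denote the dual norm by $\|\cdot\|_*$. With the Friedrichs constant $C_F$ and $\Lambda=\numin/C_F^2$, we have $\Lambda\|k\|^2\le\|k\|_a^2$ and $\|k\|_*\le\|k\|_a/\Lambda$ for $k\in V$.

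Let $y_d,u_d,f,u_a,u_b\in L^2(\Omega)$ with $u_a\le u_b$, and let $\lambda\ge0$. The problem is to minimize
\[
\J(y(w),w)=\frac12\|y(w)-y_d\|^2+\frac\lambda2\|w-u_d\|^2
\quad\text{over}\quad \Uad=\{w\in L^2(\Omega):u_a\le w\le u_b\},
\]
where $y(w)\in V$ solves $a(y(w),k)=(f+w,k)$ for all $k\in V$. Note that $\|y(w)-y(v)\|_a=\|w-v\|_*$. Throughout, the controls are bounded in the sense that, for some $R>0$,
\begin{equation}\label{R}
|u_a-u_d|\le R,\qquad |u_b-u_d|\le R\qquad\text{a.e. in }\Omega .
\end{equation}

We call $v\in\Uad$ \emph{associated with} $\zeta\in V$ if, almost everywhere,
\[
(\zeta+\lambda(v-u_d))(z-v)\ge0\qquad\text{for all }z\in[u_a,u_b].
\]
For $\lambda>0$, this means that $v$ is the projection of $u_d-\zeta/\lambda$ onto $[u_a,u_b]$. For $\lambda=0$, it means that $v=u_a$ where $\zeta>0$ and $v=u_b$ where $\zeta<0$.

The set $\Uad$ is bounded, closed and convex, and $w\mapsto y(w)$ is injective. Hence there is a unique optimal control $u$ for every $\lambda\ge0$. We put $y=y(u)$ and $\J^*=\J(y,u)$. Optimality is equivalent to $u$ being associated with the adjoint state $p\in V$, which solves $a(p,k)=(y-y_d,k)$ for all $k\in V$; see \cite{Tr}.

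\subsection*{Known bounds for the cost functional}
An \emph{approximation} is a triple $(\eta,\zeta,v)$ with arbitrary $\eta,\zeta\in V$ and with $v$ associated with $\zeta$. Its residuals and its Lagrangian value are
\[
r_1(k)=(f+v,k)-a(\eta,k),\qquad r_2(k)=(\eta-y_d,k)-a(\zeta,k),\qquad \Lg=\J(\eta,v)+r_1(\zeta).
\]
By $\eps_1,\eps_2$ we denote any numbers with $\eps_i\ge\|r_i\|_*$. Integration by parts shows that, for arbitrary $\bt,\br\in H(\dv,\Omega)$, one may take
\begin{equation}\label{flux}
\begin{aligned}
\eps_1&=\|\nu^{-1/2}(\bt-\nu\nabla\eta)\|+\Lambda^{-1/2}\|f+v+\dv\bt\|,\\
\eps_2&=\|\nu^{-1/2}(\br-\nu\nabla\zeta)\|+\Lambda^{-1/2}\|\eta-y_d+\dv\br\|.
\end{aligned}
\end{equation}
The exact fluxes for the right-hand sides $f+v$ and $\eta-y_d$ give $\eps_i=\|r_i\|_*$.

If $\nu^{-1/2}$ is replaced by $\numin^{-1/2}$ in \eqref{flux}, then the minorant of \cite{Wolf} and the majorant of \cite{GHR,Wolf}, the latter with optimal Young parameters, read
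\begin{equation}\label{old}
\Lg-\eps_2\Big(\eps_1+\frac{\eps_2}{\lambda\Lambda}\Big)\le\J^*\le
\J(\eta,v)+\frac{\|\eta-y_d\|}{\sqrt\Lambda}\,\eps_1+\frac{\eps_1^2}{2\Lambda}\qquad(\lambda>0).
\end{equation}

\section{Minorants and Majorants for the Cost Functional}\label{s3}

We fix an approximation. For $w\in\Uad$, let
\[
S_\zeta(w)=(\zeta+\lambda(v-u_d),w-v)+\frac\lambda2\|w-v\|^2\ \ge\ \frac\lambda2\|w-v\|^2 .
\]
The same expression for the pair $(p,u)$ is denoted by $S_p$. The function $e=y(w)-\eta$ satisfies $a(e,k)=(w-v,k)+r_1(k)$. Therefore $(\eta-y_d,e)=r_2(e)+(w-v,\zeta)+r_1(\zeta)$, and expanding the squares in $\J$ gives
\begin{equation}\label{exp}
\J(y(w),w)=\Lg+\frac12\|e\|^2+r_2(e)+S_\zeta(w).
\end{equation}
Let $e_1=y(v)-\eta$, and define $k_*\in V$ by $a(k_*,\cdot)=-r_2$. Then $\|e_1\|_a\le\eps_1$, $\|k_*\|_a\le\eps_2$ and $r_2(e)=r_2(e_1)-(w-v,k_*)$. Taking $w=u$ in \eqref{exp}, we obtain
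\begin{equation}\label{master}
\J^*\ge\Lg-\eps_1\eps_2-\big[(u-v,k_*)-S_\zeta(u)\big].
\end{equation}
Estimating the bracket by Young's inequality produces the factor $1/\lambda$. We use the box constraints instead. For $s\in\mathbb R$, let
\[
\phi(s)=\max_{|z|\le R}\Big(sz-\frac\lambda2z^2\Big),\qquad \kappa(s)=\max\{\lambda,|s|/R\}.
\]
The function $\phi$ is even, convex and $R$-Lipschitz. It equals $s^2/(2\lambda)$ for $|s|<\lambda R$ and $R|s|-\lambda R^2/2$ otherwise. Put $j=\phi'(\zeta)$, except that $j=u_d-v$ on $\{\zeta=0\}$ if $\lambda=0$. Suppressing the dependence on $\boldsymbol x$, we define
\[
B(k)=\phi(\zeta-k)-\phi(\zeta)+kj .
\]

\begin{lemma}\label{le:point}
Almost everywhere, $B$ is a convex, nonnegative and $2R$-Lipschitz function of $k\in\mathbb R$, with $B(0)=0$ and $\kappa(\zeta)B(k)\le k^2/2$. Moreover,
\begin{equation}\label{point}
(w-v,k)-S_\zeta(w)\le\int_\Omega B(k)\dx\qquad\text{for all }w\in\Uad,\ k\in V.
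\end{equation}
\end{lemma}

\begin{proof}
Convexity, $B(0)=0$ and the Lipschitz bound are clear, since $|j|\le R$. We fix a point. The number $z_0=-j$ minimizes $\zeta z+\lambda z^2/2$ on $[-R,R]$, with minimal value $-\phi(\zeta)$. Let $\mu=\zeta+\lambda z_0$. Substituting $z=z_0+q$ in the definition of $\phi(k-\zeta)$ gives
\begin{equation}\label{Bmax}
B(k)=\max_{|z_0+q|\le R}\Big(kq-\mu q-\frac\lambda2q^2\Big).
\end{equation}
The choice $q=0$ shows $B\ge0$. Every feasible $q$ satisfies $\mu q\ge0$ and $|q|\le2R$, and we have $|\mu|=(|\zeta|-\lambda R)_+$. Hence
\[
\mu q+\frac\lambda2q^2\ge\Big(\frac{|\mu|}R+\lambda\Big)\frac{q^2}2=\kappa(\zeta)\frac{q^2}2,
\]
which yields $\kappa(\zeta)B(k)\le k^2/2$.

Next, $\hat v=v-u_d$ is the projection of $z_0$ onto $[u_a-u_d,u_b-u_d]\subset[-R,R]$. Let $q=w-v$. If $z_0=\hat v$, then $z_0+q=w-u_d$. If $z_0>\hat v$, then $v=u_b$, so that $q\le0$ and $w-u_d\le z_0+q\le z_0$. The case $z_0<\hat v$ is symmetric. In all cases, $q$ is feasible in \eqref{Bmax} and $(\zeta+\lambda\hat v)q\ge\mu q$. Thus $kq-(\zeta+\lambda\hat v)q-\lambda q^2/2\le B(k)$, and integration gives \eqref{point}.
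\end{proof}

We now introduce the new free variables. Fix a bounded, positive, measurable function $\delta$ with
\begin{equation}\label{hardy}
\|k/\delta\|\le\|k\|_a\qquad\text{for all }k\in V.
\end{equation}
The constant $\delta=\Lambda^{-1/2}$ is always allowed. By Hardy's inequality, so is $\delta=C_H\numin^{-1/2}d_\Gamma$, where $C_H$ depends only on $\Omega$, and $C_H=2$ for convex $\Omega$; see \cite{MMP}. A locally Lipschitz field $\X:\Omega\to\mathbb R^d$ and a measurable function $K\ge0$ form an \emph{admissible pair} if
\begin{equation}\label{M}
M:=\frac12\big\|\delta^2(K+R|\dv\X|)\big\|_{L^\infty}+R\big\|\delta\nu^{-1/2}|\X|\big\|_{L^\infty}\in(0,\infty).
\end{equation}
The number $M$ does not involve $\lambda$. The \emph{defect} of $\zeta$ is the finite number
\begin{equation}\label{theta}
\theta=\theta(\zeta):=2R\,\|\delta\omega\|,\qquad \omega=\big(1-\X\cdot\nabla\zeta-K\kappa(\zeta)\big)_+ .
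\end{equation}

\begin{lemma}\label{le:key}
For every admissible pair, every $w\in\Uad$ and every $k\in V$,
\begin{equation}\label{key}
(w-v,k)-S_\zeta(w)\le M\|k\|_a^2+\theta\|k\|_a .
\end{equation}
In particular,
\begin{equation}\label{growth}
4M\,S_\zeta(w)\ge\|w-v\|_*\big(\|w-v\|_*-2\theta\big).
\end{equation}
\end{lemma}

\begin{proof}
By density, it suffices to prove \eqref{key} for $k\in C_c^\infty(\Omega)$. We multiply $1\le\X\cdot\nabla\zeta+K\kappa(\zeta)+\omega$ by $B(k)\ge0$. Lemma \ref{le:point} gives
\begin{equation}\label{split}
B(k)\le B(k)\,\X\cdot\nabla\zeta+\frac K2k^2+2R\,\omega|k| .
\end{equation}
Let $\Phi$ be a primitive of $\phi$, and consider
\[
G=\Phi(\zeta-k)-\Phi(\zeta)+k\phi(\zeta)=\int_0^k\big(\phi(\zeta)-\phi(\zeta-s)\big)\,ds .
\]
Then $|G|\le Rk^2/2$, so $G$ has compact support. We have $\nabla\phi(\zeta)=j\nabla\zeta$ a.e. This includes the case $\lambda=0$, because $\nabla\zeta=0$ a.e.\ on $\{\zeta=0\}$. The function $\Phi$ is $C^1$ and its derivative grows linearly. By the chain rule, $G\in W^{1,1}(\Omega)$ and
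\[
\nabla G=B(k)\nabla\zeta+\big(\phi(\zeta)-\phi(\zeta-k)\big)\nabla k .
\]
Integration by parts yields
\begin{align*}
\int_\Omega B(k)\,\X\cdot\nabla\zeta\dx
&=-\int_\Omega \Big(G\dv\X+\big(\phi(\zeta)-\phi(\zeta-k)\big)\X\cdot\nabla k\Big)\dx\\
&\le\int_\Omega\Big(\frac R2|\dv\X|\,k^2+R|k|\,|\X|\,|\nabla k|\Big)\dx .
\end{align*}
We insert this into the integral of \eqref{split} and write $k=\delta\cdot(k/\delta)$. The Cauchy--Schwarz inequality and \eqref{hardy} give $\int_\Omega B(k)\dx\le M\|k\|_a^2+\theta\|k\|_a$. Now \eqref{point} implies \eqref{key}. The choice $k=(y(w)-y(v))/(2M)$ gives \eqref{growth}.
\end{proof}

\begin{theorem}\label{th:main}
Let $\lambda\ge0$ and assume \eqref{R}. For every approximation and every admissible pair,
\[
\J^\ominus:=\Lg-\eps_2(\eps_1+\theta+M\eps_2)\ \le\ \J^*\ \le\ \J(y(v),v)\ \le\
\Lg+\eps_1\Big(\eps_2+\frac{\eps_1}{2\Lambda}\Big)=:\J^\oplus .
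\]
Both bounds equal $\J^*$ for $(\eta,\zeta,v)=(y,p,u)$ with $\bt=\nu\nabla y$ and $\br=\nu\nabla p$ in \eqref{flux}.
\end{theorem}

\begin{proof}
The lower bound follows from \eqref{master} and \eqref{key}. For the upper bound, we take $w=v$ in \eqref{exp}. Then $e=e_1$, $S_\zeta(v)=0$, $\|e_1\|^2\le\eps_1^2/\Lambda$ and $r_2(e_1)\le\eps_1\eps_2$. At the exact solution, $\eps_1=\eps_2=0$ and $\Lg=\J^*$.
\end{proof}

\begin{remark}
For $\lambda>0$, the choice $\X=0$, $K=1/\lambda$, $\delta=\Lambda^{-1/2}$ gives $\theta=0$ and $M=1/(2\lambda\Lambda)$. This is the minorant in \eqref{old} with its last term halved. This special case does not need \eqref{R}, since \eqref{key} then follows from Young's inequality. In general, $\theta+M\eps_2$ is convex in $(\X,K)$. The search for a good pair in a given finite-dimensional space is therefore a convex problem, and it involves only computed quantities.
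\end{remark}

\section{A Posteriori Error Estimates and Their Efficiency}\label{s4}

As in \cite{Wolf}, let $|||u-v|||^2=\frac12\|y-y(v)\|^2+\frac\lambda2\|u-v\|^2$. We define the computable quantities
\begin{align*}
\mathcal M&=\J^\oplus-\J^\ominus=\frac{\eps_1^2}{2\Lambda}+2\eps_1\eps_2+M\eps_2^2+\theta\eps_2,&
\mathcal M_*&=2\theta+4M\Big(\eps_2+\frac{\eps_1}\Lambda\Big).
\end{align*}

\begin{theorem}\label{th:err}
Under the assumptions of Theorem \ref{th:main}, we have $|||u-v|||^2\le\mathcal M$ and
\begin{equation}\label{err}
\|u-v\|_*\le\mathcal M_*,\qquad \|y-\eta\|_a\le\mathcal M_*+\eps_1,\qquad
\|p-\zeta\|_a\le\eps_2+\frac{\mathcal M_*+\eps_1}\Lambda .
\end{equation}
\end{theorem}

\begin{proof}
The expansion \eqref{exp} for the exact triple $(y,p,u)$ gives
\[
\J(y(v),v)-\J^*=\tfrac12\|y(v)-y\|^2+S_p(v)\ge|||u-v|||^2,
\]
and Theorem \ref{th:main} proves the first claim. The errors satisfy
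\begin{equation}\label{erreq}
a(y-\eta,k)=(u-v,k)+r_1(k),\qquad a(p-\zeta,k)=(y-\eta,k)+r_2(k).
\end{equation}
Let $e_0=y-y(v)$, so that $y-\eta=e_0+e_1$ and $\|e_0\|_a=\|u-v\|_*$. Since $(p-\zeta,u-v)=a(p-\zeta,e_0)$, we get
\begin{equation}\label{sum}
S_\zeta(u)+S_p(v)=(\zeta-p,u-v)=-\|e_0\|^2-(e_1,e_0)-r_2(e_0)\le\Big(\eps_2+\frac{\eps_1}\Lambda\Big)\|u-v\|_* .
\end{equation}
As $S_p(v)\ge0$, the first inequality in \eqref{err} follows from \eqref{growth} with $w=u$. The other two follow from \eqref{erreq}.
\end{proof}

\begin{remark}
The $H^1$-estimate in \cite[Theorem 5]{Wolf} weights the gradient of the error by $\lambda$, so it gives no information on the gradient as $\lambda\to0$. Its constant also needs correction. For $\nu=1$, inactive constraints, $\eta=y(v)$, $\bt=\nabla\eta$ and a first Dirichlet eigenfunction $u-v$, it would give $2\lambda\|u-v\|^2\le\frac\lambda2\|u-v\|^2$. We do not use it.
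\end{remark}

So far, nothing has been assumed about the exact solution. For efficiency, we require that $p$ has no defect, that is,
\begin{equation}\label{T}
\X\cdot\nabla p+K\max\{\lambda,|p|/R\}\ge1\qquad\text{a.e. in }\Omega. \tag{T}
\end{equation}
Thus $\X$ must cross the level sets of $p$ wherever both $\lambda$ and $|p|$ are small. We write
\[
E=\|y-\eta\|_a+\|p-\zeta\|_a,\qquad \eps=\eps_1+\eps_2 .
\]

\begin{theorem}\label{th:eff}
Let $\lambda\ge0$, assume \eqref{R}, and let the admissible pair satisfy \eqref{T}. There are constants $c,C>0$, depending only on $M$ and $\Lambda$, such that every approximation satisfies
\begin{gather}
\theta\le4M\|p-\zeta\|_a,\qquad \|u-v\|_*\le4M\|p-\zeta\|_a,\label{e1}\\
cE\le\|r_1\|_*+\|r_2\|_*\le CE,\qquad c\,\eps^2\le\mathcal M\le C\eps^2,\qquad \mathcal M_*\le C\eps.\label{e2}
\end{gather}
In particular, if $\eps\le\gamma(\|r_1\|_*+\|r_2\|_*)$, then, after adjusting $c$ and $C$,
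\[
cE^2\le\J^\oplus-\J^\ominus\le C\gamma^2E^2,\qquad \mathcal M_*\le C\gamma E .
\]
\end{theorem}

\begin{proof}
The function $\kappa$ is $(1/R)$-Lipschitz, so \eqref{T} implies $\omega\le|\X||\nabla(p-\zeta)|+K|p-\zeta|/R$. By \eqref{hardy},
\[
\theta\le\big(2R\|\delta\nu^{-1/2}|\X|\|_{L^\infty}+2\|\delta^2K\|_{L^\infty}\big)\|p-\zeta\|_a\le4M\|p-\zeta\|_a .
\]
Next we apply \eqref{growth} to the pair $(p,u)$, whose defect vanishes. With $S_\zeta(u)\ge0$ and \eqref{sum}, this gives
\begin{equation}\label{mono}
\|u-v\|_*^2\le4M\,S_p(v)\le4M(\zeta-p,u-v),
\end{equation}
and \eqref{e1} follows. Together with \eqref{erreq}, it yields $\|r_1\|_*+\|r_2\|_*\le CE$.

Conversely, \eqref{mono} and \eqref{sum} with $\eps_i=\|r_i\|_*$ give $\|u-v\|_*\le4M(\|r_2\|_*+\|r_1\|_*/\Lambda)$. By \eqref{erreq}, we obtain $E\le C(\|r_1\|_*+\|r_2\|_*)\le C\eps$. Hence $\theta\le C\eps$, and the remaining claims follow from the formulas for $\mathcal M$ and $\mathcal M_*$.
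\end{proof}

The approximation need not be close to the solution in Theorem \ref{th:eff}, and the zero set of $\zeta$ may be arbitrary. We now show that one pair, and hence one value of $M$, can serve for all $\lambda$. We keep the other data fixed and denote the solution by $(y_\lambda,p_\lambda,u_\lambda)$. Let $\psi\in V$ solve $a(\psi,k)=(1,k)$ for all $k\in V$.

\begin{proposition}\label{pr:pair}
Assume \eqref{R}, let $\nu$ be locally H\"older continuous, and let $\delta=C_H\numin^{-1/2}d_\Gamma$. Suppose that $p_0\in C^1(\Omega)$, that $\nabla p_0\ne0$ at all zeros of $p_0$ in $\Omega$, and that $|p_0|\ge c_0\psi$ outside a compact subset of $\Omega$ for some $c_0>0$. Then there is an admissible pair, independent of $\lambda$, that satisfies \eqref{T} with $p=p_\lambda$ for every $\lambda\in[0,\infty)$.
\end{proposition}

\begin{proof}
We use the following facts from \cite[Chapter 8]{GT}, which are elementary for $d=1$. If $z\in V$ and $a(z,\cdot)=(g,\cdot)$, then
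\begin{equation}\label{reg}
\|z\|_{L^\infty}\le C\|g\|,\qquad |z|\le\|g\|_{L^\infty}\psi,\qquad
\|\nabla z\|_{L^\infty(\Omega')}\le C(\Omega')\|g\|_{L^\infty}\quad(\Omega'\Subset\Omega).
\end{equation}
Only the last of these needs the H\"older continuity of $\nu$. Furthermore, $\psi\ge c\,d_\Gamma^2$. Indeed, let $r=d_\Gamma(\boldsymbol x)/4$. On the ball of radius $2r$ around $\boldsymbol x$, the function $\psi$ dominates the solution of the same Dirichlet problem on that ball. The integral of that solution is the maximum of $2(1,k)-a(k,k)$ over $H^1_0$ of the ball, which is at least $cr^{d+2}$. The weak Harnack inequality \cite[Theorem 8.18]{GT} gives $\psi(\boldsymbol x)\ge cr^2$.

Comparing costs shows that $\|u_\lambda-u_d\|\le\|u_0-u_d\|$, and that every weak cluster point of $u_\lambda$ as $\lambda\to0$ solves the limit problem. By uniqueness, $u_\lambda\to u_0$ weakly, and the norm bound makes the convergence strong. By \eqref{reg} and \eqref{R}, $\|y_\lambda-y_0\|_{L^\infty}$ is bounded for $\lambda\ge0$ and tends to zero with $\lambda$. We shall apply \eqref{reg} to $z=p_\lambda-p_0$ and $g=y_\lambda-y_0$.

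The zero set of $p_0$ in $\Omega$ is compact. By cutting off and mollifying $3\nabla p_0/|\nabla p_0|^2$, we find $\X\in C_c^\infty(\Omega)^d$ with $\X\cdot\nabla p_0\ge2$ on an open neighborhood $N$ of this set. By compactness, $|p_0|\ge c_1\psi$ on $\Omega\setminus N$ for some $c_1>0$. From \eqref{reg} we obtain $|\X\cdot\nabla p_\lambda|\le C_1$ for all $\lambda$. We also obtain $\lambda_0>0$ such that, for $\lambda\le\lambda_0$,
\[
\X\cdot\nabla p_\lambda\ge1\ \text{ on }N,\qquad |p_\lambda|\ge c_1\psi/2\ \text{ on }\Omega\setminus N .
\]
For $\lambda>\lambda_0$, we have $\kappa(p_\lambda)\ge\lambda_0$. Hence there is $c_2>0$ such that, for every $\lambda\ge 0$ and at almost every point, $\X\cdot\nabla p_\lambda\ge1$ or $\kappa(p_\lambda)\ge c_2d_\Gamma^2$. The weight $K=(1+C_1)/(c_2d_\Gamma^2)$ gives \eqref{T} and $M<\infty$.
\end{proof}

If $\Omega$ and $\nu$ are smooth, then $\psi\le Cd_\Gamma$. The assumptions on $p_0$ then follow from the usual condition that $p_0\in C^1(\overline\Omega)$ has no critical zero in $\overline\Omega$, cf.\ \cite[Lemma 3.2]{DH}. Unlike that condition, they allow corners.

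\section{The Degenerate Case}\label{s5}

This section gives two minorants that need no pair $(\X,K)$ and no regularity of $\nu$. The first is adapted to the measure condition
\begin{equation}\label{S}
|\{|p|\le s\}|\le C_0(s+\lambda R)\qquad\text{for all }s>0. \tag{S}
\end{equation}
For $\lambda=0$, this is the structural assumption of \cite{DH,Fuica} with exponent one. If it holds for $\lambda=0$, then it holds for all $\lambda\ge0$ with one larger constant. This follows from a known regularization estimate, cf.\ \cite{WWreg}. The optimality conditions give
\[
\|y_\lambda-y_0\|^2=(p_\lambda-p_0,u_\lambda-u_0)\le\int_\Omega(\lambda R-|p_0|)\,|u_\lambda-u_0|\dx\le2C_0R^3\lambda^2,
\]
and so $\|p_\lambda-p_0\|_{L^\infty}\le C\lambda$ by the first estimate in \eqref{reg}.

\begin{theorem}\label{th:log}
Let $d=2$ and $\lambda\ge0$, and assume \eqref{R}. For an approximation with $0<\eps\le1/2$, define $t>0$ by $4\pi\numin t^2=\eps^2\log(1/\eps)$. Then
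\[
\J^*\ge\J_2^\ominus:=\Lg-\eps_1\eps_2-\frac{R|\Omega|\eps^2}{2\sqrt{\numin}}
-\int_\Omega\big(\phi(\zeta+t)-2\phi(\zeta)+\phi(\zeta-t)\big)\dx .
\]
If \eqref{S} holds in addition, then $\J^\oplus-\J^\ominus_2\le C\eps^2\log(1/\eps)$, where $C$ depends only on $C_0$, $R$, $\Omega$, $\numin$ and $\overline\nu$.
\end{theorem}

\begin{proof}
Let $k\in V$ with $\|k\|_a\le\eps$. Schwarz symmetrization and the Cauchy--Schwarz inequality along a radius give the classical estimate (see \cite{Moser})
\begin{equation}\label{moser}
|\{|k|>s\}|\le|\Omega|\exp(-4\pi\numin s^2/\eps^2).
\end{equation}
We integrate over $s>t$ and use $s^2\ge t^2+(s-t)^2$. This yields $\int_\Omega(|k|-t)_+\dx\le|\Omega|\eps^2/(4\sqrt{\numin})$. Put $Q(s)=\phi(s+t)-2\phi(s)+\phi(s-t)$. By Lemma \ref{le:point},
\[
B(k)\le B(t)+B(-t)+2R(|k|-t)_+=Q(\zeta)+2R(|k|-t)_+ .
\]
Therefore, for all $w\in\Uad$,
\begin{equation}\label{keylog}
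(w-v,k)-S_\zeta(w)\le\int_\Omega Q(\zeta)\dx+\frac{R|\Omega|\eps^2}{2\sqrt{\numin}},
\end{equation}
and the lower bound follows from \eqref{master}.

Now assume \eqref{S}. Since $\eps\le Ct$, it remains to show that $\int_\Omega Q(\zeta)\dx\le Ct^2$. The function $Q$ vanishes for $|s|\ge t+\lambda R$, and
\begin{equation}\label{Q}
0\le Q\le\min\{2Rt,\,t^2/\lambda\}\le\frac{3Rt^2}{t+\lambda R}.
\end{equation}
Thus \eqref{S} gives $\int_\Omega Q(p)\dx\le6C_0Rt^2$. In \eqref{sum}, we have $-r_2(e_0)=(v-u,-k_*)$. Applying \eqref{keylog} to the pair $(p,u)$, we get
\[
\tfrac12\|e_0\|^2\le\tfrac12\|e_1\|^2+(v-u,-k_*)-S_p(v)\le Ct^2 .
\]
Hence $\|y-\eta\|\le Ct$. By \eqref{erreq}, the function $z=p-\zeta+k_*$ solves $a(z,\cdot)=(y-\eta,\cdot)$, so $\|z\|_{L^\infty}\le Ct$. It follows that
\[
\{|\zeta|<t+\lambda R\}\subset\{|p|\le Ct+\lambda R\}\cup\{|k_*|>t\}.
\]
By \eqref{S} and \eqref{moser}, this set has measure at most $C(t+\lambda R)+|\Omega|\eps\le C'(t+\lambda R)$. Now \eqref{Q} completes the proof.
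\end{proof}

The second minorant also covers problems in which $p$ vanishes on a set of positive measure. The weight $\sqrt\lambda$ in its proof is the one known from the robust norms of \cite{SZ}.

\begin{theorem}\label{th:43}
Let $\lambda\ge0$ and $D=\|u_b-u_a\|$. Every approximation satisfies
\begin{equation}\label{43}
\J^*\ge\J^\ominus_3:=\Lg-\eps_1\eps_2-\min\Big\{\frac{\eps_2^2}{4\sqrt\lambda},\ \frac35D^{2/3}\eps_2^{4/3}\Big\},
\end{equation}
where the first entry of the minimum is omitted for $\lambda=0$. The constant $1/4$ cannot be decreased. Moreover, there is a problem with $\lambda=0$ for which no inequality $\J^*\ge\Lg-C\eps^q$ with $q>4/3$ holds for all approximations with small $\eps$.
\end{theorem}

\begin{proof}
If $\eps_2=0$, then \eqref{exp} gives $\J^*\ge\Lg$. Let $\eps_2>0$, $e=y-\eta$ and $t>0$. We add the identity $t\big(\|e\|_a^2-(u-v,e)-r_1(e)\big)=0$ to \eqref{exp} with $w=u$, and obtain
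\begin{align*}
\J^*-\Lg&\ge\Big[t\|e\|_a^2-(\eps_2+t\eps_1)\|e\|_a\Big]+\Big[\frac12\|e\|^2-t(u-v,e)+\frac\lambda2\|u-v\|^2\Big]\\
&\ge-\frac{(\eps_2+t\eps_1)^2}{4t}-\frac{(t^2-\lambda)_+}2D^2 .
\end{align*}
Consequently, for all $t>0$,
\[
\Lg-\J^*\le\eps_1\eps_2+\frac{\eps_2^2}{4t}+\frac{(t^2-\lambda)_+}2D^2 .
\]
For $t\eps_1\le\eps_2$, this follows by expanding the square. Otherwise, we use the preceding estimate with the smaller parameter $\eps_2/\eps_1$. The choices $t=\sqrt\lambda$ and $t^3=\eps_2^2/(4D^2)$ (or $t\to\infty$ if $D=0$) prove \eqref{43}, because $3\cdot2^{-7/3}<3/5$.

For the optimality claims, let $\Omega=(0,\pi)$, $\nu=1$, $f=y_d=u_d=0$ and $u_b=-u_a=1$, so that $\J^*=0$. For $n\in\mathbb N$, the functions $v=\sin nx$, $\eta=n^{-2}v$ and $\zeta=-\lambda v$ form an approximation. With $\eps_i=\|r_i\|_*$, we have
\[
\eps_1=0,\qquad \eps_2^2=\frac{\pi(1+\lambda n^4)^2}{2n^6},\qquad \Lg=\frac\pi4(n^{-4}+\lambda).
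\]
For $\lambda=n^{-4}$, this gives $\Lg-\J^*=\eps_2^2/(4\sqrt\lambda)$. For $\lambda=0$, it gives $\Lg-\J^*=\frac12(\pi/2)^{1/3}\eps_2^{4/3}$, and $\eps_2\to0$ as $n\to\infty$.
\end{proof}

Each minorant is guaranteed whether or not \eqref{T} or \eqref{S} holds. One may therefore use the largest of those that are defined. Its distance to $\J^\oplus$ again bounds $|||u-v|||^2$.

\section{The Finite Element Discretization}\label{s6}

Let $V_h\subset V$ be a finite-dimensional subspace. Hinze's variational discretization \cite{Hinze,DH} produces an approximation with $\eta,\zeta\in V_h$ whose residuals vanish on $V_h$. The general bound for its quasi-best approximation constant in \cite{GKVW0} grows as $\lambda\to0$ on a fixed mesh. Under \eqref{T}, the error $E$ in Theorem \ref{th:eff} is quasi-best uniformly in $\lambda$.

\begin{corollary}
Under the assumptions of Theorem \ref{th:eff}, the variational discretization satisfies
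\[
E\le C\Big(\inf_{k\in V_h}\|y-k\|_a+\inf_{k\in V_h}\|p-k\|_a\Big),
\]
where $C$ depends only on $M$ and $\Lambda$.
\end{corollary}

\begin{proof}
Let $P$ be the $a$-orthogonal projection onto $V_h$, and let $e_h=Py-\eta$. Testing \eqref{erreq} with functions in $V_h$ gives $\|e_h\|_a\le\|u-v\|_*$, $\|Pp-\zeta\|_a\le\|y-\eta\|_a/\Lambda$ and
\[
(Pp-\zeta,u-v)=(y-\eta,e_h)\ge(y-Py,e_h).
\]
By \eqref{mono}, $\|u-v\|_*\le4M(\|p-Pp\|_a+\|y-Py\|_a/\Lambda)$. The triangle inequality finishes the proof.
\end{proof}

To obtain rates, let $\Omega$ be a convex polytope and $\nu=1$. Let $V_h$ consist of continuous piecewise linear functions on a shape regular simplicial mesh with maximal diameter $h$. We take for $\bt$ and $\br$ the lowest order Raviart--Thomas mixed approximations of the fluxes for the right-hand sides $f+v$ and $\eta-y_d$. The divergence terms in \eqref{flux} then have mean value zero on every element. By the Poincar\'e inequality on convex sets \cite{Beb}, the factor $\Lambda^{-1/2}$ in \eqref{flux} may be replaced by $h/\pi$.

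\begin{corollary}
In this setting, assume \eqref{R}. As $h\to0$, we have $\J^\oplus-\J_3^\ominus\le Ch^{4/3}$. If $d=2$, $\eps>0$ and \eqref{S} holds, then $\J^\oplus-\J_2^\ominus\le Ch^2|\log h|$. If \eqref{T} holds, then $\J^\oplus-\J^\ominus\le Ch^2$ and $\mathcal M_*\le Ch$. For fixed $C_0$ and $M$, the constants are independent of $\lambda\ge0$.
\end{corollary}

\begin{proof}
The functions $\eta$ and $\zeta$ are the Galerkin solutions for the same two right-hand sides. By $H^2$-regularity and the standard conforming and mixed error estimates \cite{BF}, we have $\eps_1\le Ch\|f+v\|$ and $\eps_2\le Ch\|\eta-y_d\|$. By \eqref{R}, both norms are bounded independently of $h$ and $\lambda$. Now apply Theorems \ref{th:43}, \ref{th:log} and \ref{th:eff}.
\end{proof}

\section{An Example with Explicit Constants}\label{s7}

Let $\Omega=(0,1)^2$, $\nu=1$, $u_d=0$ and $u_b=-u_a=R=1$, and put
\[
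p=\sin(2\pi x_1)\sin(\pi x_2),\qquad y_d=-5\pi^2p .
\]
For a given $\lambda\ge0$, let $u$ be associated with $p$, and let $f=-u$. Then $(y,p,u)$ with $y=0$ solves the optimality system. The switching line $x_1=1/2$ meets the boundary. For $\lambda=0$, the measure condition \eqref{S} fails, since $|p|\le2\pi^2x_1x_2$. We choose
\[
\delta=2d_\Gamma\le\sin(\pi x_2),\qquad
\X=\Big(\frac{\cos(2\pi x_1)}{2\pi\sin(\pi x_2)},\,0\Big),\qquad K=\frac1{\sin(\pi x_2)} .
\]
Then $\X\cdot\nabla p=\cos^2(2\pi x_1)$ and $K\kappa(p)\ge|\sin(2\pi x_1)|$, so \eqref{T} holds. Since $|\dv\X|\le K$, we obtain
\[
M\le1+\frac1{2\pi}<1.16,\qquad \theta\le4.64\,\|\nabla(p-\zeta)\|\qquad\text{for all }\lambda\ge0 .
\]
In \eqref{old}, the coefficient of $\eps_2^2$ is $1/(2\pi^2\lambda)$ instead of $M$. It exceeds $5\cdot10^4$ for $\lambda=10^{-6}$.

\section{Conclusions}\label{s8}

For bounded controls, the factor $1/\lambda$ in the functional minorant can be replaced by computable quantities built from a vector field and a weight. The resulting bounds for the cost and the error are guaranteed for all $\lambda\ge0$. With a pair satisfying \eqref{T} and accurate residual bounds, they are efficient in the energy norm, uniformly in $\lambda$. Theorem \ref{th:43} shows that a uniform second order correction of the Lagrangian value requires some structural assumption. We do not claim that $\mathcal M$ is efficient for the weaker $L^2$-type quantity $|||u-v|||^2$. Quadrature errors and the numerical optimization of $(\X,K)$ have not been studied here.

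\end{document}
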